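# Reinforcement Learning with Smooth Lookahead Rewards: Optimal Regret Below $\sqrt K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with reward lookahead sees the reward of every action before it chooses one. Merlis (2024) showed that such an agent can learn with regret $\tilde O(\sqrt{H^3SAK})$. The matching lower bound uses deterministic rewards, for which lookahead reveals nothing. We determine the optimal regret when the rewards have densities bounded by $\rho$. It grows as $K^{1/3}$ if the rewards of different actions may be dependent, and as $K^{1/4}$ if they are independent. The original algorithm attains our lower bounds in all of $S,A,H,K$ and $\rho$, up to logarithms and its original additive term. We then study $\ell$-step lookahead with independently perturbed rewards. The optimal exponent is $1/6$ for $\ell=2$, and $1/(2\ell+2)$ when paths never merge. When paths can merge, no depth brings it below $1/11$.

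## 1 Introduction

In many sequential decision problems, the immediate consequences of each action are announced in advance. A trader sees the current prices, and a driver sees the traffic on the next road. What remains to be learned is the long-term value of the states to which the actions lead.

Merlis (2024) formalized this setting for tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. The algorithm proposed there, MVP-RL, has regret $\tilde O(\sqrt{H^3SAK})$ over $K$ episodes against the best policy with reward lookahead. The bound is tight because the standard hard MDPs have known deterministic rewards. This leaves open whether it is tight when the observed rewards actually fluctuate.

Fluctuations help in two ways. They make near-ties between actions rare, so a small estimation error seldom changes a decision. They also occasionally make an uncertain action attractive, which yields free samples. Bounded fluctuations cannot remove the need to explore, since an action may be just too poor ever to look attractive.

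In this work, we quantify both effects. The table lists the minimax regret for large $K$, up to logarithms. All rows but the first are new, and the last three show only the dependence on $K$.

| Lookahead | Rewards | Minimax regret |
|---|---|---|
| One-step reward | arbitrary | $(H^3SAK)^{1/2}$ |
| One-step reward | conditional densities $\le\rho$ | $(\rho H^7S^2A^2K)^{1/3}$ |
| One-step reward | independent, densities $\le\rho$ | $(\rho^2H^{10}S^3A^4K)^{1/4}$ |
| Two steps | perturbed | $K^{1/6}$ |
| $\ell$ steps, no merging | perturbed | $K^{1/(2\ell+2)}$ |
| $\ell\ge3$ steps | perturbed | between $K^{1/\min\{2\ell+2,11\}}$ and $K^{1/6}$ |

**Outline.** Section 2 defines the model, and Section 3 explains the exponents on a small example. Section 4 treats one-step reward lookahead, Section 5 treats deeper lookahead, and Section 6 lists open problems. Complete proofs are in the appendix.

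**Related Work.** Lookahead has since been studied with adaptive batching (Merlis, 2026), with multi-step transition information (Pla et al., 2026a,b), with imperfect predictions (Lu et al., 2026), and through exogenous contexts (Pla et al., 2026c). The learning guarantees we know of in this literature are of order $\sqrt K$, or $\varepsilon^{-2}$ in sample complexity. Gap-dependent bounds (Simchowitz and Jamieson, 2019; Chen et al., 2025) do not apply here, because continuous rewards produce arbitrarily small gaps.

Margin conditions give fast rates in contextual bandits (Goldenshluger and Zeevi, 2013; Bastani et al., 2021) and in offline reinforcement learning (Hu et al., 2021). Duan and Wainwright (2024) obtain fast rates from curvature. These results assume some form of coverage or diversity, whereas our rates are determined by MDPs in which coverage fails.

Observed Gumbel shocks lead to entropy-regularized values (Rust, 1987). For such values, Zhao et al. (2025) prove logarithmic regret by reducing it to squared bonuses, an idea we also use. Gumbel shocks are unbounded, so every action has a positive probability of being chosen.

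Our near-tie inequalities are related to the winner-gap bounds of Beier and Vöcking (2006) and the differential consistency of Abernethy et al. (2015). Our one-step lower bound uses Assouad's method and borrows the waiting and absorbing states of Domingues et al. (2021).

## 2 Setting and Notations

An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$, step-dependent laws, and rewards in $[0,1]$. The regret $\mathrm{Reg}(K)$ sums, over $K$ episodes, the optimal lookahead value minus the value of the policy played. Our lower bounds hold for all randomized, history-dependent algorithms.

**Reward Lookahead.** In state $s$ at step $h$, the agent observes a fresh vector $R\sim\mathcal R_h(s)$. It plays an action $a$, collects $R(a)$, and moves according to $P_h(\cdot|s,a)$, independently of $R$. Both $\mathcal R$ and $P$ are unknown. Let
$$m_{h,s}(u)=\mathbb E_{R\sim\mathcal R_h(s)}\max_a\{R(a)+u(a)\}.$$
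By Merlis (2024, Proposition 1), the optimal values satisfy $V^*_{H+1}=0$ and
$$Q_h^*(s,a)=P_hV^*_{h+1}(s,a),\qquad V^*_h(s)=m_{h,s}(Q^*_h(s,\cdot)).$$
The *gap* of the action played at step $h$ is
$$\Delta_h=\max_a\{R(a)+Q_h^*(s_h,a)\}-R(a_h)-Q^*_h(s_h,a_h)\ge0 .$$
By telescoping, the regret of an episode equals $\mathbb E\sum_h\Delta_h$.

**Smooth Rewards.** We consider two classes of MDPs.

- In $\mathfrak M_1(\rho)$, each $R(a)$ has density at most $\rho$ conditionally on the other coordinates of $R$.
- In $\mathfrak M_2(\rho)\subset\mathfrak M_1(\rho)$, the coordinates of $R$ are also independent.

Bounding only the marginal densities would not help, since adding one common noise variable to all actions changes no gap.

**Other Notations.** We write $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The positive constants $c,C$ may change between lines. They are absolute in Section 4 and Appendix B, and may depend on $S,A,H,\rho$ in Section 5 and Appendix C.

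## 3 Comparing Smooth and Deterministic Rewards

This section gives intuition only. Consider a safe action of known value and a risky action whose continuation value is uncertain by $\pm t$. Suppose that the risky action is never optimal in the worse case, and is optimal with probability $q(t)$ in the better case.

Distinguishing the cases takes about $t^{-2}$ plays, which cost about $1/t$ in the worse case. Ignoring the risky action costs about $Ktq(t)$ in the better case. If $q(t)\approx t^j$, balancing these costs gives regret $K^{1/(j+2)}$.

**Deterministic rewards.** Here $q(t)=1$, and the regret is $\sqrt K$.

**Dependent rewards.** Let the reward pair be uniform on a polygon that has one side on the line of ties. Then $q(t)\approx t$, and the regret is $K^{1/3}$.

**Independent rewards.** For uniform rewards the support is a rectangle, which touches the line of ties at a corner. The risky reward must be nearly maximal and the safe reward nearly minimal. Then $q(t)\approx t^2$, and the regret is $K^{1/4}$.

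**Deeper lookahead.** If the actions lead into separate corridors that are visible for $\ell$ steps, then $2\ell$ rewards must be extreme. This suggests $K^{1/(2\ell+2)}$. Section 5 shows that this guess fails for general MDPs.

## 4 Learning with One-Step Reward Lookahead

### 4.1 Regret Bounds with Smooth Rewards

For $j\in\{1,2\}$, define
$$\Gamma_j=\min\left\{\sqrt{H^3SAK},\ \ \rho H^3SA^2\Big(1\vee\frac K{K_1}\Big)^{\frac1{j+2}}\right\},\qquad K_1=\rho^2H^2SA^4 .$$

**Theorem 1.** *Let $S,H\ge4$, $\rho\ge32$, $K\ge H^3SA$ and $j\in\{1,2\}$. For every algorithm, some MDP in $\mathfrak M_j(\rho)$ has $\mathbb E\,\mathrm{Reg}(K)\ge c\,\Gamma_j$. This holds even if the reward laws are known.*

The proof is in Appendices B.1 and B.2. MVP-RL, recalled in Appendix D, attains this bound without being told $\rho$ or $j$.

**Theorem 2.** *Run MVP-RL with parameter $\delta$ on an MDP in $\mathfrak M_j(\rho)$. With probability at least $1-2\delta$, for all $K\ge1$,*
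$$\mathrm{Reg}(K)\le C\left(\Gamma_jL^3+H^3S^2AL^2\right),\qquad L=\ln\frac{SAHK}\delta .$$

The proof is in Appendices B.3–B.5. The additive term is the one in Merlis (2024), and it is dominated once $K\ge H^3S^5A$. From that point on, the minimax regret is $\tilde\Theta(\Gamma_j)$.

The original bound thus stays optimal until the second term of $\Gamma_j$ takes over. If $A>H$, the rate $\Gamma_j$ is then constant from $K=\rho^2H^3SA^3$ to $K=K_1$. For larger $K$, dependence between actions changes the exponent, although it has no effect on the rate for arbitrary rewards.

### 4.2 Proof Concepts

The lower bound places $\Omega(SAH)$ copies of the example from Section 3 in one MDP. Each risky action leads to a lottery of variance $\Omega(H^2)$. We make risky actions competitive rarely enough that the copies barely interact.

The upper bound compares the probability that an action is nearly tied with the probability $\pi$ that it is played. For $t\le\epsilon\le1/(8\rho A)$, a tie within $t$ has probability at most $t\pi/\epsilon$ plus a remainder. Independence makes the remainder smaller by a factor of $\rho A\epsilon$.

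To obtain the right powers of $H$ and $A$, we apply a convex potential to the optimistic error plus the accumulated bonuses. Its expected increase pays for the gap at each step. The potential is quadratic near zero and linear further out, so only the leading part of the bonuses is squared.

## 5 Learning with Multi-Step Lookahead

Call a pair $v=(h,s)$ a *node*. In each episode, every node draws an outcome $(R_v(a),s'_v(a))_a$ of rewards and successors, independently of the other nodes. The initial state is fixed. With *$\ell$-step lookahead*, the agent sees the outcomes of all nodes that it can reach by at most $\ell-1$ transitions. This is the observation model of Merlis (2026), restricted to independent nodes. Regret is measured against the best policy with this information.

The rewards are *$\rho$-perturbed* if $R_v(a)=B_v(a)+U_v(a)$, where the $U_v(a)$ are independent and uniform on $[0,1/\rho]$. The base rewards $B_v$ and the successors have an arbitrary joint law, independent of $U_v$. An MDP is *non-merging* if, in every realization, distinct reachable nodes of the same step have no common successor.

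### 5.1 Regret Bounds with Perturbed Rewards

**Theorem 3.** *For every $\ell\ge1$ and $K\ge2$, there is an algorithm whose regret on $\rho$-perturbed MDPs satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le CK^{1/(2r+2)}\ln^2K .$$
*Here $r=\ell\wedge2$ in general, and $r=\ell$ if the MDP is non-merging.*

This result concerns the exponent of $K$. The constant is exponential in $H$, and we do not claim that the algorithm is computationally efficient.

**Theorem 4.** *The following lower bounds on the minimax expected regret hold for $\rho$-perturbed MDPs, even with known deterministic transitions.*

1. *If $S\ge2$, $H>\ell$ and $\rho\ge8$, the regret is at least $cK^{1/(2\ell+2)}$, even on non-merging MDPs.*
2. *If $\ell\ge3$, $S\ge3$, $H>2\ell$ and $\rho\ge40H$, the regret is at least $cK^{1/11}$.*

The proofs are in Appendix C. Together the theorems determine the exponent for $\ell\le2$, and for every $\ell$ on non-merging MDPs.

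### 5.2 Proof Concepts

For $\ell\ge2$, the agent's arrival at a state depends on the rewards it will find there. Conditionally on arrival, those rewards are no longer independent. We therefore fix an entire path and look for a direction in noise space that strengthens every decision on it. Such a direction exists unless at least $2r$ noise variables are near the ends of their ranges. Translating along it shows that near-ties make up a small part of the event that the path is followed.

For the second part of Theorem 4, the agent may commit to one of two corridors early or pay to commit one step later. Both options enter each corridor with probability $1/2$, so all visible noise inside the corridors cancels. Only the late option ever reaches the unknown reward. The decision depends on nine noise variables, whatever the depth.

## 6 Conclusions and Future Work

With smooth rewards, the bound of Merlis (2024) improves to $\Gamma_1$ or $\Gamma_2$ and no further. A second step of lookahead lowers the exponent again, but no depth removes polynomial regret.

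We have not determined the exponent for general MDPs with $\ell\ge3$. It is also open whether Theorem 3 holds with a polynomial constant, and whether the additive term in Theorem 2 can be removed.

## References

- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Computing, 2006.
- S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- Y. Duan, M. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.
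- A. Goldenshluger, A. Zeevi. A linear response bandit problem. Stochastic Systems, 2013.
- Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. COLT, 2021.
- C. Lu, Z. Chen, T. Li, C. Wu, A. Wierman. Reinforcement learning with multi-step transition predictions: a Bellman theory. arXiv:2610.32887, 2026.
- N. Merlis. Reinforcement learning with lookahead information. NeurIPS, 2024. arXiv:2406.02258.
- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
- C. Pla, H. Richard, M. Abeille, N. Merlis, V. Perchet. On the hardness of reinforcement learning with transition look-ahead. AISTATS, 2026a.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026b.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026c.
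- J. Rust. Optimal replacement of GMC bus engines. Econometrica, 1987.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.

## A Structure of the Appendix

Appendix B proves Theorems 1 and 2, and Appendix C proves Theorems 3 and 4. Appendix D states the results of Merlis (2024) that we use. Both lower bounds use the elementary inequality
$$\mathrm{kl}(\tfrac12-\kappa,\tfrac12+\kappa)\le16\kappa^2\qquad(0\le\kappa\le\tfrac14).\tag{1}$$

## B Proofs for One-Step Reward Lookahead

### B.1 The Hard MDPs

Fix $0<t\le1/64$, a random vector $\xi\in[0,1/2]^A$, and a proper subset $\mathcal B$ of at least $A/3$ *risky* actions. The other actions are *safe*. For $a\in\mathcal B$, let
$$G_a=\xi(a)-\max_{b\notin\mathcal B}\xi(b),\qquad F_a=\{G_a\ge-5t\},\qquad E_a=\{|G_a|\le t\}\setminus\bigcup_{a'\in\mathcal B\setminus\{a\}}F_{a'} .$$
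We call $(\xi,\mathcal B)$ a *$(t,f)$-gadget* if $\Pr(F_a)\le f$ and $\Pr(E_a)\ge f/20$ for all $a\in\mathcal B$.

**Lemma 1.** *Let $S,H\ge4$ and let a $(t,f)$-gadget be given. Every algorithm has expected regret at least*
$$c\min\{Kt(1\wedge HAf),\ H^3SA/t\}$$
*on some MDP whose reward laws are known translates of the law of $\xi$.*

*Proof.* **Construction.** There are $n=S-3$ decision states, a waiting state where each episode starts, and two absorbing states called good and bad. The reward vector is distributed as $\xi+\frac12$ in the good state, as $\xi$ in the bad state, and as $\xi+\frac14$ elsewhere.

Let $\lambda=1\wedge(32HAf)^{-1}$. Let $\mu$ give mass $\lambda/n$ to each decision state and the remaining mass to the waiting state. Put
$$\mathcal H=\{2,\dots,\lfloor H/2\rfloor+1\},\qquad I=\mathcal H\times\{\text{decision states}\}\times\mathcal B,\qquad \phi=|\mathcal H||\mathcal B|\lambda f .$$
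Then $N:=|I|\ge SAH/36$ and $c(1\wedge HAf)\le\phi\le1/32$.

Given $\theta\in\{\pm1\}^I$, playing $i=(h,s,a)\in I$ leads to the good state with probability $\frac12+\theta_i\frac{6t}{H-h}$, and to the bad state otherwise. Every other action in a non-absorbing state draws the next state from $\mu$. Since $H-h\ge H/4$ on $\mathcal H$, (1) bounds the divergence between the two versions of one play by $10^4t^2/H^2$.

**Gaps.** Measure step-$h$ values relative to $(H-h+1)(\mathbb E\max_a\xi(a)+\frac14)$, the average of the two absorbing values. Playing $i$ then has continuation value $3t\theta_i$. Let $\zeta_h$ be the relative optimal value of a state drawn from $\mu$ at step $h$, so that $\zeta_{H+1}=0$.

For $h\notin\mathcal H$ we have $\zeta_h=\zeta_{h+1}$. Let $h\in\mathcal H$ and suppose $|\zeta_{h+1}|\le t$. At a decision state, replacing each $3t\theta_i$ by $\zeta_{h+1}$ changes the best action value by at most $4t$, and only on $\bigcup_aF_a$. Hence $|\zeta_h-\zeta_{h+1}|\le4t\lambda|\mathcal B|f$. Backward induction gives $|\zeta_h|\le4t\phi\le t$ for all $h$.

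The advantage of $i=(h,s,a)$ over the best safe action is $G_a+3t\theta_i-\zeta_{h+1}$. Therefore:

- (a) Outside $F_a$, playing $i$ has gap at least $t$.
- (b) On $E_a$, playing $i$ has gap at least $t$ if $\theta_i=-1$, and every other action has gap at least $t$ if $\theta_i=1$.

**Information.** Let $K'$ be the largest integer with $K'\le K$ and $K'\phi\le10^{-6}NH^2/t^2$. Our bounds on $H,t,\phi$ give $K'\ge1$. Draw $\theta$ uniformly, and let $\bar R$ be the expected regret of the first $K'$ episodes. Regret is nondecreasing, so it suffices to prove $\bar R\ge K'\phi t/60$. We may assume $\bar R\le K'\phi t$.

Let $T_i$ count the plays of $i$. At each step, a given decision state is occupied with probability at most $\lambda/n$. So (a) gives
$$\sum_i\mathbb ET_i\le K'\phi+\bar R/t\le2K'\phi .$$
Let $\tau_i$ be the total variation distance between the laws of the history given $\theta_i=1$ and given $\theta_i=-1$. The chain rule, convexity of the divergence and Pinsker's inequality give $\tau_i^2\le10^4t^2\,\mathbb ET_i/H^2$. Hence $N^{-1}\sum_i\tau_i\le\sqrt{0.02}<0.15$. Moreover, the probabilities $p_k$ of absorption in episode $k$ satisfy $\sum_kp_k\le2K'\phi\le K'/16$.

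**Testing.** For each episode $k$ and step $h\ge2$, draw in advance a copy of $\xi$ and a state from $\mu$, which the agent occupies unless it has been absorbed. For $i=(h,s,a)$, let $O_i^k$ be the event that this state is $s$ and that $E_a$ occurs. It has probability at least $\phi/(20N)$ and is independent of $\theta$ and of the earlier history. For fixed $(k,h)$ these events are disjoint.

Given $O_i^k$, regard playing $i$ as the guess $\theta_i=1$, and not playing it as the guess $\theta_i=-1$. The guess is a randomized function of the earlier history, so it is wrong with probability at least $(1-\tau_i)/2$. By (b), a wrong guess costs at least $t$ unless the agent was already absorbed. Thus
$$\bar R\ge\frac{t\phi}{20N}\sum_{k\le K'}\sum_{i\in I}\Big(\frac{1-\tau_i}2-p_k\Big)\ge\frac{K'\phi t}{60}.\qquad\square$$

### B.2 Proof of Theorem 1

We construct three gadgets from the intervals
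$$I_0=[0,\tfrac1{32}],\quad I_1=[\tfrac18,\tfrac5{32}],\quad I_2=[\tfrac14,\tfrac14+t],\quad I_3=[\tfrac38,\tfrac{13}{32}].$$
These intervals are more than $5t$ apart. A coordinate placed in an interval is uniform on it.

**Independent rewards, $t\ge1/(\rho A)$.** Take $\lfloor A/2\rfloor$ risky actions. Independently, place each coordinate in $I_2$ with probability $1/A$. Otherwise place it in $I_0$ if it is risky and in $I_1$ if it is safe. All densities are at most $\rho$, and $\Pr(F_a)=1/A$.

The event $E_a$ occurs when $a$ and some safe action are in $I_2$ and no other risky action is. This has probability at least $\frac1A\cdot\frac13\cdot\frac12$. So we may take $f=1/A$.

**Independent rewards, $t<1/(\rho A)$.** Take one safe action. Independently, place each coordinate in $I_2$ with probability $\rho t$. Otherwise place it in $I_0$ if it is risky and in $I_3$ if it is safe. The densities are at most $\rho$, and
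$$\Pr(F_a)=(\rho t)^2,\qquad\Pr(E_a)=(\rho t)^2(1-\rho t)^{A-2}\ge(\rho t)^2/3 .$$
So we may take $f=(\rho t)^2$.

**Dependent rewards, $t<1/(\rho A)$.** Take one safe action and let $\sigma=1/\rho$. Draw $(X,Y)$ uniformly from the polygon
$$\{0\le x\le2\sigma,\ \ \sigma\le y\le3\sigma,\ \ x\le y\},$$
which has area $3.5\sigma^2$. The safe action gets $\frac14+Y$, and a uniformly chosen risky action gets $\frac14+X$. The remaining coordinates are independent in $I_0$.

Any $A-1$ coordinates identify the chosen action, and every axis-parallel section of the polygon has length at least $\sigma$. Hence all conditional densities are at most $\rho$. Also $\Pr(Y-X\le5t)\le5\rho t$ and $\Pr(Y-X\le t)\ge\rho t/3.5$. So we may take $f=5\rho t/(A-1)$.

**Choice of $t$.** Write $M=H^3SA$ and
$$t_*=\frac M{\Gamma_j}=\max\Big\{\sqrt{\frac MK},\ \frac1{\rho A}\Big(1\wedge\frac{K_1}K\Big)^{\frac1{j+2}}\Big\}\le1,\qquad t=t_*\wedge\frac1{64}.$$
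Then $M/t\ge\Gamma_j$ and $Kt\ge Kt_*/64\ge\Gamma_j/64$. If $t\ge1/(\rho A)$, Lemma 1 with the first gadget proves the theorem.

Otherwise $t=t_*$, because $1/(\rho A)\le1/64$, and $(\rho At)^{j+2}\ge K_1/K$. Use the second gadget if $j=2$ and the third if $j=1$. In both cases $HAf\ge(H/A)(\rho At)^j$, so
$$Kt\cdot HAf\ge\frac{HK_1}{\rho^2A^3t}=\frac Mt\ge\Gamma_j .$$
Lemma 1 again proves the theorem. $\square$

### B.3 Near-Ties

Fix $0<\epsilon\le1/(8\rho A)$ and a reward vector $R$ from an MDP in $\mathfrak M_j(\rho)$. Put
$$\omega=\frac{32\epsilon}A(\rho A\epsilon)^j .$$

**Lemma 2.** *For $u\in\mathbb R^A$, let $X=R+u$ and $G_a=X_a-\max_{b\ne a}X_b$. For all $t_1,\dots,t_A\in[0,\epsilon]$,*
$$\sum_at_a\Pr(|G_a|\le t_a)\le\omega+\frac1\epsilon\sum_at_a^2\Pr(G_a>0).$$

*Proof.* Exact ties have probability zero. Fix $a$ and write $t=t_a$, $\eta=\Pr(|G_a|\le t)$ and $\pi=\Pr(G_a>0)$. Let $N_a$ count the actions $b$ with $X_b>X_a+t$. Then $\Pr(N_a=0)\le\pi+\eta$.

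If $|G_a|\le t$, then some $b\neq a$ satisfies $|X_b-X_a|\le t$, and no third action exceeds $X_a+t$. The second condition does not involve $X_b$. It holds for $A-1$ choices of $b$ if $N_a=0$, for one choice if $N_a=1$, and for none otherwise. Conditioning on all coordinates except $X_b$ gives
$$\Pr(|G_a|\le t\mid X_a)\le2\rho t\,\big(A\Pr(N_a=0\mid X_a)+\Pr(N_a=1\mid X_a)\big).\tag{2}$$

**Case $j=1$.** Since $2\rho tA\le t/(4\epsilon)\le1/4$, averaging (2) and rearranging gives
$$\eta\le t\pi/\epsilon+3\rho t\Pr(N_a\le1).$$
Conditioning on all coordinates except $X_a$ shows that $\Pr(N_a\le1)$ is at most $\rho\epsilon$ plus the probability that $X_a$ is among the two largest coordinates. Thus $\sum_a\Pr(N_a\le1)\le3$. Multiplying by $t_a$ and summing leaves a remainder of at most $9\rho\epsilon^2\le\omega$.

**Case $j=2$.** Let $F$ be the distribution function of $\max_{b\ne a}X_b$. Let $\tau=8\rho\epsilon\le1/A$ and $x_0=\max\{x:F(x+t)\le\tau\}$. By independence, the event $X_a\le x_0$ contributes to $\eta$ at most
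$$\rho\int_{-\infty}^{x_0}\big(F(x+t)-F(x-t)\big)\,dx=\rho\int_{x_0-t}^{x_0+t}F\le2\rho t\tau .$$
On $X_a>x_0$ we have $\Pr(N_a=0\mid X_a)=F(X_a+t)>\tau$. By (2), this event contributes at most
$$2\rho t\Big(A+\frac1\tau\Big)(\pi+\eta)\le\frac t{2\epsilon}(\pi+\eta).$$
Hence $\eta\le t\pi/\epsilon+32\rho^2t\epsilon$. The total remainder is at most $32A\rho^2\epsilon^3=\omega$. $\square$

### B.4 The Potential

For $x\in\mathbb R$, let $\Phi(x)=x-\epsilon+\epsilon\exp(-x/\epsilon)$. This function is convex and has its minimum $\Phi(0)=0$. Elementary calculus gives
$$\Phi(x)\ge\tfrac13\min\{x^2/\epsilon,|x|\},\qquad\Phi(x+y)\le\frac{x^2}{2\epsilon}+y\quad(x,y\ge0\text{ in the second}),\tag{3}$$
$$\Phi(y+x)-\Phi(y)=(1-w)x+w\Phi(x),\qquad w=\exp(-y/\epsilon).\tag{4}$$

**Lemma 3.** *Let $u\in\mathbb R^A$ and $e\in[0,\infty)^A$, and let $\hat a$ maximize $R+u+e$. Put*
$$\Delta=\max_a(R+u)(a)-(R+u)(\hat a),\qquad z=\mathbb E\max_a(R+u+e)(a)-\mathbb E\max_a(R+u)(a).$$
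*For all $x\ge0$ and $\alpha\ge1$,*
$$\mathbb E\Delta\le\omega+20J,\qquad\text{where } J=\mathbb E\Phi(x+\alpha e(\hat a))-\Phi(x+\alpha z).$$

*Proof.* Let $d(a)=e(a)-z$. The definitions give $z\ge0$ and $\mathbb Ed(\hat a)=\mathbb E\Delta$. By (4) with $y=x+\alpha z$,
$$J=(1-w)\alpha\,\mathbb E\Delta+w\,\mathbb E\Phi(\alpha d(\hat a)).$$
Both terms are nonnegative. If $y\ge\epsilon/2$, then $1-w\ge1/3$ and the claim follows. Otherwise $w\ge0.6$, and $d(a)\ge-z>-\epsilon/2$ for all $a$.

In this second case, let $G_a$ be the margins of $R+u+e$ and put $t_a=2|d(a)|$. Suppose $\Delta>0$, and let $a^*$ maximize $R+u$. If $\gamma\ge0$ is the lead of $\hat a$ over $a^*$ in $R+u+e$, then
$$\Delta+\gamma=d(\hat a)-d(a^*).$$
Choose $a\in\{\hat a,a^*\}$ with the larger $|d(a)|$. Then $\Delta\le t_a$ and $|G_a|\le\gamma\le t_a$. If $t_a>\epsilon$, then $d(a)>0$, and $d(\hat a)>d(a^*)$ forces $a=\hat a$. Therefore
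$$\Delta\le\sum_{a:\,t_a\le\epsilon}t_a\mathbb 1\{|G_a|\le t_a\}+\sum_{a:\,t_a>\epsilon}t_a\mathbb 1\{\hat a=a\}.$$
Lemma 2 and (3) give
$$\mathbb E\Delta\le\omega+\mathbb E\min\{t_{\hat a}^2/\epsilon,\ t_{\hat a}\}\le\omega+12\,\mathbb E\Phi(d(\hat a))\le\omega+20J .$$
The last step uses $\Phi(\alpha d)\ge\Phi(d)$ and $w\ge0.6$. $\square$

### B.5 Regret Analysis: Proof of Theorem 2

We use the notation of Appendix D. Fix an episode $k\le K$ and condition on a past for which (D1)–(D5) hold in that episode. Note that $L_k\le CL$. Write
$$D_h=\bar V_h-V_h^*\in[0,H],\qquad e_h=\bar Q_h-Q_h^*\ge0 .$$

**Error recursion.** Fix a previously visited $(h,s,a)$ and drop it from the notation. By (D1) and the AM–GM inequality,
$$\hat PD_{h+1}\le\Big(1+\frac1{4H}\Big)PD_{h+1}+\frac{CH^2SL}n .$$
By (D3) and the triangle inequality for standard deviations,
$$\sqrt{\mathrm{Var}_{\hat P}(\bar V_{h+1})}\le\sqrt v+CH\sqrt{L/n}+\sqrt{H\hat PD_{h+1}} .$$
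Another use of AM–GM gives $b^p\le\hat PD_{h+1}/(4H)+C\sqrt{vL/n}+CH^2L/n$. Substituting these bounds and (D2) into $e_h=\hat PD_{h+1}+(\hat P-P)V^*_{h+1}+b^p$ yields
$$e_h\le\Big(1+\frac1H\Big)P_hD_{h+1}+\beta_h,\qquad\beta_h=C\Big(\sqrt{\frac{v_hL}{n_h}}+\frac{H^2SL}{n_h}\Big).\tag{5}$$
For an unvisited pair, (5) is trivial. Also, (D4) gives
$$D_h(s)\le z_h(s)+2b_h^r(s),\qquad z_h(s)=m_{h,s}(\bar Q_h(s,\cdot))-m_{h,s}(Q^*_h(s,\cdot)).\tag{6}$$

**Telescoping.** Let $\alpha_h=(1+1/H)^{h-1}\in[1,3]$ and
$$X_h=\alpha_hD_h(s_h)+\sum_{i<h}\alpha_i\big(2b^r_i(s_i)+\beta_i(s_i,a_i)\big)\ge0 .$$
Condition on the trajectory up to $s_h$, and let $x$ be the sum over $i<h$ plus $2\alpha_hb^r_h(s_h)$. By (6), $X_h\le x+\alpha_hz_h(s_h)$. By (5), the mean of $X_{h+1}$ given also $R$ and $a_h$ is at least $x+\alpha_he_h(s_h,a_h)$.

Since $\Phi$ is convex and increasing on $[0,\infty)$, Lemma 3 gives $\mathbb E\Delta_h\le\omega+20\,\mathbb E[\Phi(X_{h+1})-\Phi(X_h)]$. The regret of the episode is therefore at most $H\omega+20\,\mathbb E\Phi(X_{H+1})$.

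Define
$$\Sigma=\sum_hv_h(s_h,a_h),\qquad Y=\sum_h\frac1{n_h(s_h,a_h)},\qquad Y'=\sum_h\frac1{n_h(s_h)} .$$
Apply the second inequality in (3), with the square-root terms of $X_{H+1}$ as $x$ and the remaining terms as $y$. The Cauchy–Schwarz inequality gives
$$\Phi(X_{H+1})\le\frac{CL}\epsilon(\Sigma Y+HAY')+CH^2SLY.\tag{7}$$

**Total variance.** Let $\psi(x)=2Hx-x^2$, which is concave and increasing on $[0,H]$. We have
$$\mathbb E[\psi(V^*_{h+1}(s_{h+1}))\mid s_h,a_h]=\psi(Q^*_h(s_h,a_h))-v_h(s_h,a_h).$$
Rewards are nonnegative, so $\mathbb E[Q_h^*(s_h,a_h)\mid s_h]\le V^*_h(s_h)$. Jensen's inequality and telescoping give $\mathbb E[\sum_{i\ge h}v_i\mid s_h]\le H^2$.

Cut the trajectory whenever the variance accumulated since the last cut exceeds $2H^2$. Each block accumulates at most $3H^2$. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Hence $\Pr(\Sigma>3qH^2)\le2^{-q}$ for integers $q\ge1$. Taking $q=\lceil\log_2(2HK)\rceil$ and using $\Sigma Y\le H^4$ gives
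$$\mathbb E[\Sigma Y]\le CH^2L\,\mathbb EY+H^3/K.\tag{8}$$

**Summing over episodes.** Counting visits gives $\sum_kY_k\le SAH(2+\ln K)$ and $\sum_kY'_k\le SH(2+\ln K)$. Write $\mathbb E_k$ for the expectation given the start of episode $k$. Since $Y_k/H\in[0,1]$, the process $\exp\big(H^{-1}\sum_k(\frac12\mathbb E_kY_k-Y_k)\big)$ is a supermartingale, and the same holds for $Y'$. By Ville's inequality, with probability at least $1-\delta/2$ and for all $K$,
$$\sum_k\mathbb E_kY_k\le CSAHL,\qquad\sum_k\mathbb E_kY'_k\le CSHL .$$
Together with (7) and (8), with probability at least $1-\delta$, for all $K$ and all $\epsilon\le1/(8\rho A)$,
$$\mathrm{Reg}(K)\le HK\omega+\frac{CH^3SAL^3}\epsilon+CH^3S^2AL^2 .$$
Choose $\epsilon=(8\rho A)^{-1}(1\vee K/K_1)^{-1/(j+2)}$. Since $HK_1/(\rho A^2)=\rho H^3SA^2$, both $HK\omega$ and $H^3SA/\epsilon$ are at most $C\rho H^3SA^2(1\vee K/K_1)^{1/(j+2)}$. The square-root term of $\Gamma_j$ follows from (D6). $\square$

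## C Proofs for Multi-Step Lookahead

Write $\sigma=1/\rho$ and $H'=H-\ell+1$. We may assume $\ell<H$, since otherwise the agent sees the whole episode.

### C.1 Planning and the Algorithm

Regard values as functions of the table of all outcomes in an episode. The *frontier* $F_h(s)$ is the set of nodes of step $h+\ell-1$ that are reachable from $(h,s)$. It is empty for $h>H'$. Let $\mathsf E_{h,s}$ resample the outcomes on the frontier and take the expectation. Set $W_{H+1}=0$ and
$$V_h(s)=\max_a\{R_{h,s}(a)+W_{h+1}(s'_{h,s}(a))\},\qquad W_h(s)=\mathsf E_{h,s}V_h(s).$$
By induction, $V_h(s)$ depends only on outcomes visible at $(h,s)$. On arrival at a step $h\ge2$, the newly visible outcomes are those of the frontier, and they are independent of the history. So $V_h$ is the optimal value. The regret of an episode is again $\mathbb E\sum_h\Delta_h$, where $\Delta_h$ is the loss in the maximum above.

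Let $n_v$ count the earlier episodes in which node $v$ was seen. Let $\hat{\mathsf E}_{h,s}$ resample each frontier node independently from its empirical law, using a fixed outcome if $n_v=0$. The algorithm sets $\bar W_{H+1}=0$ and computes
$$\bar V_h(s)=\max_a\{R_{h,s}(a)+\bar W_{h+1}(s'_{h,s}(a))\},\qquad\bar W_h(s)=\hat{\mathsf E}_{h,s}\bar V_h(s)+b_h(s),$$
$$b_h(s)=3^{H-h}\min\Big\{1,\Big(\Lambda\sum_{v\in F_h(s)}\frac1{n_v}\Big)^{1/2}\Big\}.$$
Here $1/0=\infty$, and $\Lambda$ is a large absolute constant times $SAH\ln(SAHK)$. We call $R_{h,s}(a)+\bar W_{h+1}(s'_{h,s}(a))$ the *score* of $a$. The algorithm plays an action of highest score.

Backward induction gives $0\le\bar V_h\le3^{H-h}$. It also gives the following property, in which the transitions of the table are fixed and its rewards range over all real numbers.

**(P)** The functions $\bar V_h(s)$ and $\bar W_h(s)$ are nondecreasing in the rewards and depend only on nodes reachable from $(h,s)$. Suppose $x$ is added to all step-$i$ rewards at such nodes. Then $\bar V_h(s)$ increases by $x$ if $h\le i\le h+\ell-1$, and $\bar W_h(s)$ increases by $x$ if $h\le i\le h+\ell-2$. Otherwise they are unchanged.

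In particular, both functions are $H$-Lipschitz in the supremum norm.

### C.2 Concentration and Optimism

**Lemma 4.** *With probability at least $1-1/K$, we have $|(\hat{\mathsf E}_{h,s}-\mathsf E_{h,s})\bar V_h(s)|\le b_h(s)$ for all episodes, nodes and tables.*

*Proof.* Whether a node is seen is determined by outcomes at earlier steps. We may therefore draw an i.i.d. stack of outcomes for each node and reveal one at each sighting.

Fix all counts, a node $(h,s)$ and a table. The claim is trivial if the frontier is empty or the minimum in $b_h(s)$ equals one. Otherwise, condition on the stacks of steps $h+\ell$ and later, which determine the function $\bar V_h$. Then $\hat{\mathsf E}_{h,s}\bar V_h(s)$ has mean $\mathsf E_{h,s}\bar V_h(s)$, and changing one sample of a node $v$ changes it by at most $3^{H-h}/n_v$. By McDiarmid's inequality, it deviates by more than $b_h(s)/2$ with probability at most $2\exp(-\Lambda/2)$.

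Take a union bound over the $(K+1)^{SH}$ count vectors, the $SH$ nodes, and the $(S(4HK+1))^{SAH}$ tables whose rewards lie on a grid of mesh $1/(4HK)$. Rounding a general table to the grid changes the deviation by at most $1/(2K)\le b_h(s)/2$. $\square$

On this event, backward induction gives
$$0\le\bar W_h(s)-W_h(s)\le2b_h(s)+\mathsf E_{h,s}(\bar V_h-V_h)(s).$$
Along the trajectory, put $e_h=(\bar W_{h+1}-W_{h+1})(s_{h+1})$ and $\beta=2\sum_{i\le H'}b_i(s_i)$. The choice of action gives $(\bar V_h-V_h)(s_h)\le e_h$. Hence $e_h\le\mathbb E[\beta\mid\mathcal F_h]$, where $\mathcal F_h$ is the history through the action at step $h$.

Let $G_h$ be the best score at $(h,s_h)$ among actions leading to $s_{h+1}$, minus the best score among actions leading elsewhere. Set $G_h=\infty$ if no action leads elsewhere. If $\Delta_h>0$, then an optimal action leads elsewhere, and optimism gives $\Delta_h\le e_h-G_h$. By Jensen's inequality,
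$$\mathbb E\Delta_h\le\mathbb E(\beta-G_h)^+\le\mathbb E\big[\beta\,\mathbb 1\{G_h\le\beta\}\big].\tag{9}$$
For $h\ge H'$ we have $\bar W_{h+1}=W_{h+1}$, so $\Delta_h=0$.

### C.3 Regret Analysis: Proof of Theorem 3

Condition on the past episodes and on the current base rewards and transitions. Only the noise $U$, uniform on $[0,\sigma]^{SAH}$, remains random. Fix a feasible path $s_1,\dots,s_{H'}$, and define the margins $G_i$ along it as functions of $U$. Up to a null set, the agent follows this path exactly on the event
$$E=\{G_i\ge0\text{ for all }i<H'\}.$$

**Lemma 5.** *For $h<H'$ and $0<t\le\epsilon$,*
$$\Pr(E,\ G_h\le t)\le C\,\frac t\epsilon\,\big(\Pr(E)+\epsilon^{2r}\big).$$

*Proof.* Call a coordinate of $U$ *blocked* if it is within $2^H\epsilon$ of $0$ or $\sigma$. Coordinates are blocked independently, each with probability at most $C\epsilon$.

**Many blocked coordinates.** If $0\le G_h\le t$, some action leading to $s_{h+1}$ has a score within $t$ of the best score leading elsewhere. Given all noise except that action's own, this has probability at most $2\rho t$. If at least $2r$ coordinates are blocked, then at least $2r-1$ of them are among the others. This case therefore has probability at most $Ct\epsilon^{2r-1}$.

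**Few blocked coordinates.** Fix a set $J$ of at most $2r-1$ coordinates. Let $N_J$ be the part of $E\cap\{G_h\le t\}$ on which $J$ is the blocked set.

For each $i<H'$, some step $i'\in\{i,\dots,i+r-1\}$ contains at most one coordinate of $J$. Define a zero-one vector $g_i$ supported on step $i'$ as follows.

- If $i'=i$, it marks the actions that lead from $s_i$ to $s_{i+1}$.
- If $i'>i$, it marks all actions at the step-$i'$ nodes reachable from $(i+1,s_{i+1})$.

In the second case, no marked node is reachable from another successor of $(i,s_i)$. This is immediate when $i'=i+1$. The case $i'>i+1$ arises only for non-merging MDPs, where it holds by definition.

By (P), adding $\tau g_i$ to $U$, with $\tau\ge0$, has three effects.

- It increases $G_i$ by $\tau$.
- It leaves $G_k$ unchanged for $k>i$, because all scores at $(k,s_k)$ move equally.
- It decreases $G_k$ by at most $\tau$ for $k<i$, because each score rises by between $0$ and $\tau$.

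Subtracting a constant from all rewards of one step changes no margin. So, after subtracting $0$ or $1$ on step $i'$, we may assume that $g_i$ vanishes on $J$.

Let $d=\sum_{i<H'}2^{H'-1-i}g_i$. Then $d$ vanishes on $J$, $\|d\|_\infty\le2^H$, and
$$G_k(U+\tau d)\ge G_k(U)+\tau\qquad\text{for all }k<H',\ \tau\ge0 .$$
The translates $N_J+2qt\,d$, for $q=0,\dots,\lfloor\epsilon/(2t)\rfloor$, thus lie in the noise cube and in $E$. They are disjoint, since one translation raises $G_h$ by at least $2t$. Hence $\Pr(N_J)\le(2t/\epsilon)\Pr(E)$. Summing over $J$ proves the lemma. $\square$

Under our conditioning, $\beta$ is constant on each path. If $\beta>\epsilon$, the path contributes at most $\beta^2\Pr(E)/\epsilon$ to (9). Otherwise, Lemma 5 with $t=\beta$ bounds its contribution by $C\beta^2\Pr(E)/\epsilon+C\epsilon^{2r+1}$. Summing over paths and steps and removing the conditioning, an episode in which the bound of Lemma 4 holds has regret at most
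$$C\big(\mathbb E\beta^2/\epsilon+\epsilon^{2r+1}\big).$$
Every frontier node that appears in $\beta$ is seen during that episode. Therefore
$$\sum_k\beta_k^2\le C\Lambda\sum_{n=0}^K\frac1{n\vee1}\le C\ln^2K .$$
Failure of Lemma 4 adds at most $H$ to the expected regret. Taking $\epsilon=K^{-1/(2r+2)}$ proves the theorem. $\square$

### C.4 Lower Bounds: Proof of Theorem 4

Let $0<t\le\sigma\le1/8$. In both constructions, each listed action has base reward $1/2$ unless stated otherwise, and always at least $1/4$. Unlisted actions copy a listed transition and have base reward zero, so their gaps are at least $1/8$.

One listed action, at a node $v^*$ beyond step $\ell$, is *uncertain*. In the MDP $\mathcal M_\pm$, its base reward is $3/4$ with probability $\frac12\pm2t$ and is $1/4$ otherwise. Its mean is thus $\frac12\pm t$. The two MDPs are otherwise identical.

**Lemma 6.** *Suppose that the following hold for every $t\in(0,\sigma]$.*

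1. *In $\mathcal M_-$, every episode in which $v^*$ is seen contains an action with gap at least $t/8$.*
2. *There are an initial action and an event of probability at least $ct^p$, determined by the first observation, on which this action has gap at least $t/8$ in $\mathcal M_-$ and all other actions have gap at least $t/8$ in $\mathcal M_+$.*

*Then the minimax expected regret is at least $cK^{1/(p+2)}$.*

*Proof.* Suppose that the regret in $\mathcal M_-$ is at most $1/(1024t)$. Then $v^*$ is seen in at most $1/(128t^2)$ episodes in expectation. By (1), each sighting contributes at most $64t^2$ to the divergence between the two laws of the history. Their total variation distance is therefore at most $1/2$.

The first observation of an episode is independent of the past and has the same law in both MDPs. By the second condition, the two regrets sum to at least $cKt^{p+1}/16$. So one of the regrets is always at least $c\min\{1/t,Kt^{p+1}\}$. Take $t=\sigma K^{-1/(p+2)}$. $\square$

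**Part 1.** The initial state has a safe and a risky action, which lead into two separate corridors. The first $\ell$ actions on the risky route have base reward $\frac12-\sigma$. Its action at step $\ell+1$ is the uncertain one.

The initial advantage of the risky action is $\pm t-X$, where $X$ is a sum of $2\ell$ independent uniform variables on $[0,\sigma]$. The node $v^*$ is seen only after the risky action is played. Also $\Pr(X\le t/2)\ge(\rho t/(4\ell))^{2\ell}$. Lemma 6 applies with $p=2\ell$.

**Part 2.** The listed transitions are as follows.

| Step | Transitions |
|---|---|
| $1$ | $o\to x$, $\ o\to y$ |
| $2$ | $x\to x'$, $\ y\to y_1$, $\ y\to y_2$ |
| $3$ | $x'\to c_1$, $\ x'\to c_2$, $\ y_1\to c_1$, $\ y_2\to c_2$ |
| $4,\dots,H$ | loops at $c_1,c_2,c_3$, and also $c_1\to c_3$ at step $\ell+1$ |

Let $Z_1\in\{0,3\}$ and $Z_2\in\{0,4\}$ be independent and uniform. We add three premiums to the base rewards, in units of $1/10$:

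- $Z_1$ on the loop at $c_1$ at step $\ell+1$;
- $1$ on the action $c_1\to c_3$;
- $Z_2$ on the loop at $c_2$ at step $\ell+2$.

The action $o\to x$ has base reward $\frac12-\frac1{20}-3\sigma$. The uncertain action is the loop at $c_3$ at step $2\ell+1$, which can be seen only from $c_3$. The variable $Z_1$ first becomes visible at step 2, and $Z_2$ at step 3.

Without noise and with $t=0$, the optimal choices after step 1 are these.

- At $(\ell+1,c_1)$, stay if and only if $Z_1=3$. Entering $c_1$ is thus worth $Z_1\vee1$ units.
- At $y$, go to $y_1$ if and only if $Z_1=3$, since $\mathbb EZ_2=2$.
- At $x'$, go to $c_1$ if and only if $Z_2=0$.

Each choice wins by at least $1/10$. The noise and the uncertain mean change any difference of action values by at most $H\sigma+2t\le1/20$. So the same choices are optimal in $\mathcal M_\pm$, and the alternatives have gaps of at least $1/20$.

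Under these choices, both $x$ and $y$ lead to each of $c_1$ and $c_2$ with probability $1/2$. The visible noise at steps $4,\dots,\ell$ therefore cancels from the initial advantage. Later noise has the same mean on both routes.

The expected premium is $3$ units through $x$ and $2.5$ units through $y$. The state $c_3$ is reached with probability $1/4$ through $x$, and never through $y$. Indexing the noise by transitions, the initial advantage of $x$ is $\pm t/4-X$, where
$$X=3\sigma-U_{ox}-U_{xx'}-\tfrac12(U_{x'c_1}+U_{x'c_2})+U_{oy}+\tfrac12(U_{yy_1}+U_{yy_2}+U_{y_1c_1}+U_{y_2c_2}).$$
This is a positive combination, of total weight $6$, of nine independent uniform variables on $[0,\sigma]$. Hence $X\ge0$ and $\Pr(X\le t/8)\ge(\rho t/48)^9$.

In $\mathcal M_-$, the optimal policy chooses $y$ and never sees $v^*$, and the first deviation from it has gap at least $t/4$. Lemma 6 applies with $p=9$. $\square$

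## D Existing Results

The following is from Merlis (2024, Appendices B.3–B.5 and Theorem 1).

In episode $k$, let $n_h(s,a)$ and $n_h(s)$ be the earlier visit counts, replaced by $1$ when they are zero. Let $\hat P_h$ be the empirical kernel, and let $\hat m_{h,s}$ be $m_{h,s}$ under the empirical law of the reward vector. Unvisited kernels and rewards are set to zero. Put $L_k=\ln(144S^2AH^2k^3(k+1)/\delta)$. MVP-RL sets $\bar V_{H+1}=0$ and computes
$$\bar Q_h=\hat P_h\bar V_{h+1}+b^p_h,\qquad\bar V_h(s)=\big(\hat m_{h,s}(\bar Q_h(s,\cdot))+b^r_h(s)\big)\wedge H,$$
$$b_h^r(s)=3\sqrt{\frac{AL_k}{2n_h(s)}},\qquad b^p_h(s,a)=\left(\frac{20}3\sqrt{\frac{\mathrm{Var}_{\hat P_h(\cdot|s,a)}(\bar V_{h+1})L_k}{n_h(s,a)}}+\frac{400HL_k}{9n_h(s,a)}\right)\wedge H .$$
It plays an action that maximizes $R(a)+\bar Q_h(s,a)$.

Write $n=n_h(s,a)$ and $v=v_h(s,a)=\mathrm{Var}_{P_h(\cdot|s,a)}(V^*_{h+1})$. With probability at least $1-\delta/2$, the following hold for all $k,h,s,a,s'$.

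- **(D1)** $|\hat P_h-P_h|(s'|s,a)\le\sqrt{2P_h(s'|s,a)L_k/n}+L_k/n$.
- **(D2)** $|(\hat P_h-P_h)V^*_{h+1}(s,a)|\le\sqrt{2vL_k/n}+HL_k/n$.
- **(D3)** $\big|\mathrm{Var}_{\hat P_h(\cdot|s,a)}(V^*_{h+1})^{1/2}-\sqrt v\big|\le4H\sqrt{L_k/n}$.
- **(D4)** $|\hat m_{h,s}(u)-m_{h,s}(u)|\le b^r_h(s)$ for all $u\in[0,2H]^A$.
- **(D5)** $\bar V_h\ge V_h^*$ and $\bar Q_h\ge Q_h^*$. The second inequality is established within the proof of the optimism lemma.

Finally, with probability at least $1-\delta$ and for all $K\ge1$:

- **(D6)** $\mathrm{Reg}(K)\le C\big(\sqrt{H^3SAK}\,L+H^3S^2AL^2\big)$.
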